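\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\DeclareMathOperator{\lca}{lca}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\leaves}{leaves}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
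\newcommand{\norm}[1]{\lVert #1\rVert}
\title{Hierarchical Clustering via Smoothed Spreading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Dasgupta's objective for hierarchical clustering in its general form, where a pair of points pays its similarity times an increasing function \(f\) of the size of the smallest cluster containing it. Roy and Pokutta round a linear program with a loss of \(O(\log n)\) in each layer of the hierarchy. For \(f(x)=x\) and other powers the overall factor was later reduced to \(O(\sqrt{\log n})\), but for a single layer, and for general concave \(f\), the best known factor has remained logarithmic. We reduce the loss in the layer of clusters of size \(t\) to \(O(\log^{3/4}t)\), with the same factor \(1+\eps\) in cluster size, and to \(O(\sqrt{\log t})\) if clusters may have size \(t^{1+\eps}\). Consequently one tree, computed without knowledge of \(f\), is an \(O(\log^{3/4}n)\)-approximation for every \(f\) with \(f(2x)=O(f(x))\), an \(O(\sqrt{\log n})\)-approximation for \(f(x)=\log(1+x)\), and an \(O(\log n)\)-approximation for every increasing \(f\). For \(f(x)=x\) it matches, but does not improve, the factor \(O(\sqrt{\log n})\). We also obtain a bicriteria \(O(\log^{3/4}n)\)-approximation for \(k\)-balanced partitioning for all \(k\). The main tool is a Gaussian smoothing that makes the vectors of a semidefinite relaxation Lipschitz without increasing the top eigenvalue of their Gram matrix.
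\end{abstract}

\section{Introduction}
A \emph{hierarchical clustering} arranges a data set as the leaves of a rooted tree, and each node of the tree stands for the cluster of leaves below it. One such tree describes the data at all resolutions. For every size \(t\), its maximal clusters with at most \(t\) points form a flat clustering, which we call its \emph{layer} \(t\).

\citet{Das} proposed to evaluate a hierarchy by charging each pair of points its similarity times \(f(s)\), where \(s\) is the size of the smallest cluster containing the pair. The basic choice is \(f(x)=x\), and other suggested choices are \(x^2\) and \(\log(1+x)\). The cost is a nonnegative combination of the similarities cut by the layers, with the increments of \(f\) as coefficients. \citet{RP} used this decomposition to write a spreading metric Linear Program (LP) and rounded it layer by layer. Their rounding theorem (Theorem~4.7 there) enlarges the clusters of each layer by a factor \(1+\eps\) and its cost by a factor \(O(\log n)\). From it they derive an \(O(\log n)\)-approximation for \(f(x)=x\), and they state the factor \(O(a_n+\log n)\) for general \(f\), where \(a_n\) is the largest increment of \(f\) on \(\{0,\dots,n\}\).

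In this work we replace the factor \(O(\log n)\) in layer \(t\) by \(O(\log^{3/4}t)\). The guarantee holds in all layers of one tree, and each layer is compared with the best flat clustering for that size. It therefore gives sublogarithmic approximations for a large class of functions \(f\) at once, including all concave ones.

\subsection{Related Work}
The closest works are \citet{RP} and \citet{CC}. The latter show that recursive Sparsest Cut, run with the algorithm of \citet{ARV}, is an \(O(\sqrt{\log n})\)-approximation for \(f(x)=x\); see also \citet{CKMM}. For general \(f\) they obtain \(O(c_f\sqrt{\log n})\), where
\[
c_f\coloneqq\max_{2\le x\le n}\frac{f(x)}{f(\lfloor x/2\rfloor)-f(\lfloor x/4\rfloor)}.
\]
This is a constant for powers of \(x\), but it has order \(\log n\) for \(\log(1+x)\) and can be arbitrarily large for concave \(f\). To our knowledge \(O(\log n)\) is the best previous factor in both cases. For \(\log(1+x)\) every tree achieves that factor.

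Optimizing a single layer means cutting a graph into pieces of at most \(t\) vertices. Linear programming gives a bicriteria factor \(O(\log n)\) \citep{ENRS}, which \citet{Lee} improved to a true factor \(O(\log t)\). For \(t=n/k\), \citet{KNS} obtain the bicriteria factor \(O(\sqrt{\log n\log k})\) from a Semidefinite Program (SDP), and \citet{BFK} prove similar bounds for small-set expansion and min-max partitioning. At \(t=\sqrt n\) all of these are of order \(\log n\). The relaxation of \citet{KNS} in fact has integrality gap \(\Omega(\log k)\). It does not ask for unit vectors with nonnegative inner products, and our argument uses both properties.

A different approach finds small sparse sets by random walks \citep{ABS,KL,OT,OW}. These methods lose a square root in the expansion, as in Cheeger's inequality, so by themselves they give no bounded approximation factor. We apply them to a graph that has been reweighted by an SDP solution.

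On the negative side, \citet{RP} and \citet{CC} rule out constant factors for \(f(x)=x\) under the Small Set Expansion hypothesis. The recent preprints \citet{OAIa} and \citet{Bon} allow one to assume only \(\mathrm P\ne\mathrm{NP}\); see Appendix~\ref{sec:hardness}.

\subsection{Contribution}
Our main result, Theorem~\ref{thm:main}, is the layer-by-layer guarantee described above. Its consequences for the cost function are proved in Theorem~\ref{thm:f-main} and listed below. All entries in the last column are achieved by the same tree.
\begin{center}
\begin{tabular}{lll}
\toprule
Function \(f\) & Previous factor & This work\\
\midrule
\(\log(1+x)\) & \(O(\log n)\) & \(O(\sqrt{\log n})\)\\
any concave \(f\) & \(O(\log n)\) & \(O(\log^{3/4}n)\)\\
any \(f\) with \(f(2x)=O(f(x))\) & \(O(a_n+\log n)\) or \(O(c_f\sqrt{\log n})\) & \(O(\log^{3/4}n)\)\\
any increasing \(f\) & \(O(a_n+\log n)\) or \(O(c_f\sqrt{\log n})\) & \(O(\log n)\)\\
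\(x^p\) for fixed \(p>0\) & \(O(\sqrt{\log n})\) & \(O(\sqrt{\log n})\)\\
\bottomrule
\end{tabular}
\end{center}
The first three rows rest on the new rounding. The fourth combines known tools. The last is inherited from \citet{CC}, so we do not improve the factor for \(f(x)=x\) taken alone. The rounding also gives what is, to our knowledge, the first \(o(\log n)\) bicriteria approximation for \(k\)-balanced partitioning that holds for all \(k\) (Corollary~\ref{cor:balanced}).

The new technical step is Lemma~\ref{lem:eigen}. We average the SDP vectors with a doubly stochastic matrix chosen so that the averages are \(O(\sqrt{\log t})\)-Lipschitz in the SDP metric. It follows that the graph, with each weight divided by its SDP length, has \(\Omega(n/t)\) small eigenvalues. A random walk then gives pieces of size \(O(tR)\) at a loss of \(O(\log t/\sqrt{\log R})\), for \(2\le R\le t\). A second stage removes the factor \(R\) at an additional loss of \(O(\sqrt{\log t\log R})\). The two losses balance at \(\log R=\sqrt{\log t}\). The other steps adapt known techniques, which we credit where they are used.

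\section{Preliminaries}\label{sec:prelim}
The input is a set \(V\) of \(n\ge2\) points and a symmetric similarity function \(\kappa\ge0\) on pairs of distinct points. After scaling we assume that \(\kappa\) is integral. A hierarchical clustering is a rooted tree \(T\) with leaf set \(V\). We write \(n_T(i,j)\coloneqq|\leaves(T[\lca(i,j)])|\) for the size of its smallest cluster containing \(i\) and \(j\). For a strictly increasing \(f:\R_{\ge0}\to\R_{\ge0}\) with \(f(0)=0\), let
\begin{equation}\label{eq:cost}
\cost_f(T)\coloneqq\sum_{\{i,j\}}\kappa(i,j)\,f(n_T(i,j)).
\end{equation}
Sums over \(\{i,j\}\) range over unordered pairs of distinct points. For disjoint \(A,B\subseteq V\) let \(\kappa(A,B)\) be the total similarity between them, and let \(\partial S\coloneqq\kappa(S,V\setminus S)\). For a function \(m\) on points put \(m(S)\coloneqq\sum_{i\in S}m(i)\). Logarithms are natural unless a base is shown, and \([n]\coloneqq\{1,\dots,n\}\).

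\begin{definition}[Layer-\(t\) problem]
For a partition \(\cP\) of \(U\subseteq V\), let \(\width(\cP)\) be the size of its largest part, and let its \emph{weight} \(\kappa(\cP)\) be the total similarity of the pairs in \(U\) that it separates. Set
\[
\sigma_t(U)\coloneqq\min\{\kappa(\cP)\mid\width(\cP)\le t\},\qquad\sigma_t\coloneqq\sigma_t(V).
\]
\end{definition}

Restricting an optimal partition to the parts of any partition \(\cQ\) of \(V\) shows that
\begin{equation}\label{eq:superadditive}
\sum_{U\in\cQ}\sigma_t(U)\le\sigma_t.
\end{equation}
Our fractional version of a partition into small parts is the following.

\begin{definition}[Spreading kernel]\label{def:kernel}
Let \(U\subseteq V\) be nonempty and let \(m:U\to[1,\infty)\). A \emph{\(\tau\)-spreading kernel} on \((U,m)\) is a positive semidefinite matrix \(K\in\R_{\ge0}^{U\times U}\) with unit diagonal such that
\begin{enumerate}
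\item \(d(i,j)\coloneqq1-K_{ij}\) satisfies the triangle inequality, and
\item \(\sum_{j\in U}K_{ij}m(j)\le\tau\) for every \(i\in U\).
\end{enumerate}
Its \emph{value} is \(\val(K)\coloneqq\sum_{\{i,j\}\subseteq U}\kappa(i,j)d(i,j)\).
\end{definition}

We always write \(K_{ij}=\sprod{v_i}{v_j}\) with unit vectors \(v_i\), so that \(\norm{v_i-v_j}^2=2d(i,j)\). Note that \(1\le m(i)\le\tau\), and that the restriction of \(K\) to a nonempty subset is again a \(\tau\)-spreading kernel. The distance \(d\) never exceeds \(1\). The next lemma replaces it by a distance whose balls grow at a rate depending only on \(\tau\).

\begin{lemma}\label{lem:path}
For every \(\tau\)-spreading kernel there is a pseudometric \(\rho\ge d\) on \(U\) such that \(\rho(i,j)=d(i,j)\) whenever \(d(i,j)\le1/2\), and
\[
\sum_{j\in U}(2\tau)^{-5\rho(i,j)}\le(2\tau)^6\qquad\text{for every }i\in U.
\]
\end{lemma}

\begin{proof}
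Call a pair \emph{short} if \(d(i,j)\le1/2\). Give a short pair length \(d(i,j)\) and any other pair length \(|U|\), and let \(\rho\) be the shortest path distance. The triangle inequality for \(d\) gives \(\rho\ge d\), with equality on short pairs.

We claim that at most \((2\tau)^{4r+1}\) points \(j\) have \(\rho(i,j)\le r\). This is clear if \(r\ge|U|\). Otherwise take a shortest path from \(i\) to \(j\) with the fewest steps. All its steps are short. Any two consecutive steps have total length more than \(1/2\), since otherwise one short step could replace them. Hence there are at most \(4r+1\) steps. By the second condition of Definition~\ref{def:kernel}, each point is within \(d\)-distance \(1/2\) of at most \(2\tau\) points, itself included. This proves the claim. Grouping the points by \(q=\lfloor\rho(i,j)\rfloor\), we bound the sum by \(\sum_{q\ge0}(2\tau)^{4q+5-5q}\le2(2\tau)^5\le(2\tau)^6\).
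\end{proof}

Polynomial time means expected time polynomial in the length of the input, for fixed \(\eps\). The notation \(O_\eps\) hides constants depending only on \(\eps\). As is customary, we ignore the exponentially small errors made in solving SDPs, computing matrix exponentials and sampling Gaussians.

\section{Layers and Hierarchical Clusterings}\label{sec:layers}
For a tree \(T\) and a real number \(s\ge1\), define the nonincreasing function
\[
W_T(s)\coloneqq\sum_{\{i,j\}:\ n_T(i,j)>s}\kappa(i,j).
\]
Layer \(t\) of \(T\) has width at most \(t\), and it separates exactly the pairs with \(n_T(i,j)>t\). Its weight is therefore \(W_T(t)\), and
\begin{equation}\label{eq:lower}
\sigma_t\le W_T(t)\qquad\text{for every tree \(T\) and every }t\in[n].
\end{equation}
In the other direction, unrelated partitions can be merged into one tree at a constant loss. The proof uses the budget doubling familiar from incremental approximation \citep[see, e.g.,][]{LNRW}.

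\begin{lemma}\label{lem:merge}
Given a list \(\cL\) of partitions of \(V\), one can find in polynomial time a tree \(T\) with \(W_T(\width(\cP))\le4\kappa(\cP)\) for every \(\cP\in\cL\).
\end{lemma}

\begin{proof}
Add the partition \(\{V\}\) to the list. For \(r=-1,0,1,\dots\), until \(2^r\) exceeds the total similarity, let \(\cP_r\) have least width among the listed partitions of weight at most \(2^r\). Let \(\cQ_r\) be the common refinement of \(\cP_{-1},\dots,\cP_r\). Since \(\kappa\) is integral, \(\kappa(\cQ_{-1})=0\) and \(\kappa(\cQ_r)\le2^{r+1}\). The parts of all the \(\cQ_r\), together with \(V\) and the singletons, form a laminar family. Let \(T\) be its tree.

Given \(\cP\in\cL\), take the least \(r\ge-1\) with \(\kappa(\cP)\le2^r\). The parts of \(\cQ_r\) are clusters of \(T\) of size at most \(\width(\cP)\). Hence \(W_T(\width(\cP))\le\kappa(\cQ_r)\le4\kappa(\cP)\).
\end{proof}

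It thus suffices to treat each \(t\) separately. We use two relaxations. The first is one layer of the SDP of \citet{CC}:
\begin{equation}\label{sdp:layer}\tag{SDP-layer}
\min\{\val(K)\mid K\text{ is a \(t\)-spreading kernel on }(U,1)\}.
\end{equation}
Its optimum is at most \(\sigma_t(U)\), since for a partition we may let \(K_{ij}\) indicate that \(i\) and \(j\) share a part.

The second follows \citet{BFK}. It looks for one small set that is heavy under given weights \(\mu:V\to\R_{\ge0}\). Put \(m\coloneqq1+\mu\). The variable is a positive semidefinite matrix \(X\in\R^{V\times V}\) with diagonal entries \(p_i\coloneqq X_{ii}\).
\begin{align*}
\min\quad&\sum_{\{i,j\}}\kappa(i,j)(p_i+p_j-2X_{ij})\tag{SDP-set}\label{sdp:set}\\
\text{s.t.}\quad&0\le X_{ij}\le p_i\le1&&\forall i,j\in V\\
&X_{ij}+X_{jk}\le p_j+X_{ik}&&\forall i,j,k\in V\\
&\textstyle\sum_jX_{ij}m(j)\le3t\,p_i&&\forall i\in V\\
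&\textstyle\sum_ip_i\le t\le\sum_i\mu(i)p_i.
\end{align*}
If \(|S|\le t\le\mu(S)\le2t\), then \(X=\mathbf 1_S\mathbf 1_S^{\top}\) is feasible with objective value \(\partial S\). The normalization of \citet{ChMM} turns any feasible \(X\) into a spreading kernel, and we repeat the short proof.

\begin{lemma}\label{lem:normalize}
If \(X\) is feasible for \ref{sdp:set}, then \(K_{ij}\coloneqq X_{ij}/\max\{p_i,p_j\}\) is a \(3t\)-spreading kernel on \((\{i\mid p_i>0\},m)\).
\end{lemma}

\begin{proof}
The matrix with entries \(1/\max\{p_i,p_j\}=\int_0^\infty\mathbf 1[yp_i\le1]\,\mathbf 1[yp_j\le1]\,dy\) is positive semidefinite. So is its entrywise product \(K\) with \(X\). Clearly \(K\) is nonnegative with unit diagonal, and \(K_{ij}\le X_{ij}/p_i\) gives the bound on the row sums.

It remains to show \(K_{ij}+K_{jk}\le1+K_{ik}\), where we may assume \(p_i\ge p_k\). If \(p_j\ge p_i\), the left side is \((X_{ij}+X_{jk})/p_j\le1+X_{ik}/p_j\le1+K_{ik}\). Otherwise \(p\coloneqq\max\{p_j,p_k\}\le p_i\), and
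\[
K_{ij}-K_{ik}=\frac{X_{ij}-X_{ik}}{p_i}\le\frac{p-X_{jk}}{p_i}\le\frac{p-X_{jk}}{p}=1-K_{jk}.\qedhere
\]
\end{proof}

\section{Rounding an SDP relaxation}\label{sec:rounding}
Points at distance \(d\) have vectors at Euclidean distance \(\sqrt{2d}\), which is much larger than \(d\) when \(d\) is small. We begin by smoothing the vectors so that the square root disappears. Each point \(i\) selects a point \(j\), trading a Gaussian reward against a price and a penalty for distance. We then replace \(v_i\) by the expected selected vector.

\begin{definition}[Smoothing]\label{def:smoothing}
Let \(K\) be a \(\tau\)-spreading kernel on \((U,m)\), and let \(\rho\) be as in Lemma~\ref{lem:path}. Fix \(\delta\in(0,1]\) and \emph{prices} \(\pi\in\R^U\). Put \(\theta\coloneqq\sqrt{\log2\tau}\) and \(\Lambda\coloneqq13\theta/\delta\). For a standard Gaussian vector \(\xi\) define
\begin{align*}
H_i(\xi)&\coloneqq\frac1\theta\log\sum_{j\in U}\exp\Bigl(\theta\bigl(\sprod{\xi}{v_j}-\pi_j-\Lambda\rho(i,j)\bigr)\Bigr),\\
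q_{ij}(\xi)&\coloneqq\exp\Bigl(\theta\bigl(\sprod{\xi}{v_j}-\pi_j-\Lambda\rho(i,j)-H_i(\xi)\bigr)\Bigr).
\end{align*}
Then \(\sum_jq_{ij}(\xi)=1\). Set \(M_{ij}\coloneqq\E\,q_{ij}(\xi)\) and \(g_i\coloneqq\sum_jM_{ij}v_j\).
\end{definition}

The vector \(g_i\) is a soft analogue of the Steiner point of a convex body. The integration by parts below is the classical proof that the Steiner point is Lipschitz; see \citet{BKLLS} and \citet{Sel} for its use in online algorithms. The selection rule resembles the random shifts of \citet{MPX}. For \(\pi=0\) the lemma gives a single-scale embedding of the kind known from \citet{ARV}, \citet{CGR} and \citet{CNR}. What we need beyond those results is its third part, where the prices act like the scaling factors of \citet{Sin}.

\begin{lemma}\label{lem:smoothing}
The following hold in the setting of Definition~\ref{def:smoothing}.
\begin{enumerate}
\item For all prices and all \(i,k\in U\), we have \(\norm{g_i-g_k}\le\Lambda\,d(i,k)\).
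\item For all prices and all \(i\in U\), we have \(\sum_jM_{ij}d(i,j)\le\delta+\frac2\Lambda\bigl(\pi_i-\sum_jM_{ij}\pi_j\bigr)\).
\item There are prices for which \(\sum_im(i)M_{ij}=m(j)\) for every \(j\in U\).
\end{enumerate}
\end{lemma}

\begin{proof}
The function \(H_i\) is smooth and has the bounded gradient \(\sum_jq_{ij}v_j\). Gaussian integration by parts gives \(g_i=\E\,\nabla H_i(\xi)=\E[\xi H_i(\xi)]\). By the triangle inequality for \(\rho\), we have \(|H_i(\xi)-H_k(\xi)|\le\Lambda\rho(i,k)\) for every \(\xi\). So for each unit vector \(z\),
\[
\sprod{z}{g_i-g_k}=\E\bigl[\sprod z\xi\,(H_i(\xi)-H_k(\xi))\bigr]\le\Lambda\rho(i,k).
\]
This proves the first part when \(d(i,k)\le1/2\). Otherwise \(\norm{g_i-g_k}\le2\le\Lambda d(i,k)\), because \(\Lambda\ge4\).

For the second part, rewrite the definition of \(q_{ij}\) as
\[
H_i(\xi)+\pi_j+\frac\Lambda2\rho(i,j)=\frac1\theta\log\frac{\exp\bigl(\theta\sprod\xi{v_j}-\theta\Lambda\rho(i,j)/2\bigr)}{q_{ij}(\xi)}.
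\]
Draw \(\xi\), then draw \(j\) with probability \(q_{ij}(\xi)\), and take expectations. Jensen's inequality gives
\[
\E H_i+\sum_jM_{ij}\pi_j+\frac\Lambda2\sum_jM_{ij}\rho(i,j)
\le\frac1\theta\log\Bigl(e^{\theta^2/2}\sum_je^{-\theta\Lambda\rho(i,j)/2}\Bigr)
\le\frac{13\theta}2=\frac{\delta\Lambda}2.
\]
The second inequality is Lemma~\ref{lem:path}, since \(\theta\Lambda/2\ge5\theta^2\) and \(e^{\theta^2}=2\tau\). Keeping only the term \(j=i\) in \(H_i\) shows \(\E H_i\ge-\pi_i\). As \(d\le\rho\), the second part follows.

For the third part, consider the differentiable function \(\Phi(\pi)\coloneqq\sum_im(i)(\E H_i+\pi_i)\). It is unchanged when a constant is added to all prices. If \(\min_j\pi_j=0\), then keeping only a term of price zero shows \(\E H_i\ge-\Lambda\max\rho\). Hence \(\Phi(\pi)\ge\sum_im(i)\pi_i-\Lambda m(U)\max\rho\) for such \(\pi\), and so \(\Phi\) attains its minimum over \(\R^U\). At a minimizer, \(0=\partial\Phi/\partial\pi_j=m(j)-\sum_im(i)M_{ij}\).
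\end{proof}

Without prices, many points could select the same few points, and the smoothed vectors could concentrate in a few directions. With the prices of the third part they cannot. They then give a large space of slowly varying functions on the reweighted graph.

\begin{lemma}\label{lem:eigen}
Let \(K\) be a \(\tau\)-spreading kernel on \((U,m)\) with \(c\coloneqq\val(K)>0\) and \(d(i,j)>0\) for \(i\ne j\). For \(u\in\R^U\) put
\[
\cE(u)\coloneqq\sum_{\{i,j\}\subseteq U}\frac{\kappa(i,j)}{d(i,j)}\bigl(u(i)-u(j)\bigr)^2,
\qquad\text{and let}\qquad
\lambda\coloneqq8\cdot26^2\,\frac{c\log2\tau}{m(U)}.
\]
Then \(\cE(u)\le\lambda\sum_im(i)u(i)^2\) holds on a subspace of dimension at least \(m(U)/(8\tau)\).
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:smoothing} with \(\delta=1/2\) and the prices of its third part, so that \(\lambda=8\Lambda^2c/m(U)\). When the second part is summed with weights \(m(i)\), the prices cancel. Since \(\sprod{g_i}{v_i}=1-\sum_jM_{ij}d(i,j)\), we get \(\sum_im(i)\sprod{g_i}{v_i}\ge m(U)/2\). By Cauchy--Schwarz,
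\begin{equation}\label{eq:mass}
\sum_im(i)\norm{g_i}^2\ge m(U)/4.
\end{equation}
The matrix \(\sum_jm(j)v_jv_j^\top\) has the same nonzero eigenvalues as \((K_{ij}m(j))_{i,j}\), which is nonnegative with row sums at most \(\tau\). Thus for each unit vector \(z\),
\begin{equation}\label{eq:cov}
\sum_im(i)\sprod z{g_i}^2\le\sum_{i,j}m(i)M_{ij}\sprod z{v_j}^2=\sum_jm(j)\sprod z{v_j}^2\le\tau.
\end{equation}

Let \(\psi_1,\psi_2,\dots\) be an orthonormal basis of \(L^2(m)\) that diagonalizes \(\cE\), with eigenvalues \(\lambda_r\ge0\). Put \(\hat g_r\coloneqq\sum_im(i)\psi_r(i)g_i\). By \eqref{eq:mass} we have \(\sum_r\norm{\hat g_r}^2\ge m(U)/4\). By \eqref{eq:cov} and Cauchy--Schwarz we have \(\norm{\hat g_r}^2\le\tau\) for each \(r\). Finally, the Lipschitz bound gives
\[
\sum_r\lambda_r\norm{\hat g_r}^2=\sum_{\{i,j\}\subseteq U}\frac{\kappa(i,j)}{d(i,j)}\norm{g_i-g_j}^2\le\Lambda^2c=\frac{\lambda\,m(U)}8.
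\]
So the indices with \(\lambda_r\le\lambda\) contribute at least \(m(U)/8\) to \(\sum_r\norm{\hat g_r}^2\). There are therefore at least \(m(U)/(8\tau)\) of them, and their eigenfunctions span the required subspace.
\end{proof}

Many small eigenvalues force a small sparse set. This principle is due to \citet{ABS}, and we follow its continuous-time form in \citet{OW}. For \(R\ge2\) put
\[
\beta(\tau,R)\coloneqq\sqrt{\frac{\log(2\tau)\log(8\tau R)}{\log R}}.
\]

\begin{lemma}\label{lem:heat}
Let \(K\) and \(c\) be as in Lemma~\ref{lem:eigen}, let \(R\ge2\), and put \(c_i\coloneqq\sum_{j\in U\setminus\{i\}}\kappa(i,j)d(i,j)\). One can find in polynomial time a nonempty \(S\subseteq U\) with \(m(S)\le128\tau R\) and
\[
\kappa(S,U\setminus S)\le300\,\beta(\tau,R)\Bigl(c\,\frac{m(S)}{m(U)}+\frac12\sum_{i\in S}c_i\Bigr).
\]
\end{lemma}

\begin{proof}
Let \(\nu(i)\coloneqq m(i)+m(U)c_i/(2c)\), so that \(\nu(U)=2m(U)\). All norms in this proof are those of \(L^2(\nu)\). The operator
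\[
(Lu)(i)\coloneqq\frac1{\nu(i)}\sum_{j\in U\setminus\{i\}}\frac{\kappa(i,j)}{d(i,j)}\bigl(u(i)-u(j)\bigr)
\]
is self-adjoint on \(L^2(\nu)\) with quadratic form \(\cE\). Since \(\nu\ge m\), Lemma~\ref{lem:eigen} and the Courant--Fischer theorem show that at least \(m(U)/(8\tau)\) of its eigenvalues are at most \(\lambda\).

Let \(Z(y)\coloneqq\Tr e^{-yL}\) and \(s\coloneqq(\log R)/\lambda\). Then \(Z(s)\ge m(U)/(8\tau R)\), while \(Z(0)=|U|\le m(U)\). As \(\log Z\) is convex,
\[
-\frac{Z'(s)}{Z(s)}\le\frac1s\log\frac{Z(0)}{Z(s)}\le B,\qquad\text{where }B\coloneqq\lambda\,\frac{\log(8\tau R)}{\log R}.
\]
For \(k\in U\) let \(u_k\coloneqq e^{-sL/2}(\mathbf 1_k/\nu(k))\). The operators \(e^{-yL}\) form a Markov semigroup that is reversible for \(\nu\), so \(u_k\ge0\) and \(\sum_i\nu(i)u_k(i)=1\). Computing traces in the orthonormal basis \(\mathbf 1_k/\sqrt{\nu(k)}\) gives
\[
\sum_k\nu(k)\Bigl(\norm{u_k}^2-\frac{\cE(u_k)}{2B}\Bigr)=Z(s)+\frac{Z'(s)}{2B}\ge\frac{Z(s)}2\ge\frac{\nu(U)}{32\tau R}.
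\]
Hence some \(u=u_k\) satisfies both \(\norm u^2\ge1/(32\tau R)\) and \(\cE(u)\le2B\norm u^2\).

Let \(h\coloneqq\max\{u-\norm u^2/4,\,0\}\). By Markov's inequality, its support has \(\nu\)-measure at most \(4/\norm u^2\le128\tau R\). Pointwise \(h^2\ge u^2-u\norm u^2/2\), so \(\norm h^2\ge\norm u^2/2\). Thus \(\cE(h)\le\cE(u)\le4B\norm h^2\). By Cauchy--Schwarz and \(c_i\le2c\,\nu(i)/m(U)\),
\begin{align*}
\sum_{\{i,j\}\subseteq U}\kappa(i,j)\,|h(i)^2-h(j)^2|
&\le\Bigl(\cE(h)\cdot2\sum_ic_ih(i)^2\Bigr)^{1/2}\\
&\le4\sqrt{\frac{Bc}{m(U)}}\,\norm h^2\le300\,\beta(\tau,R)\frac c{m(U)}\norm h^2.
\end{align*}
For the level sets \(S_y\coloneqq\{i\mid h(i)^2>y\}\), the left side equals \(\int_0^\infty\kappa(S_y,U\setminus S_y)\,dy\), and \(\norm h^2=\int_0^\infty\nu(S_y)\,dy\). So some nonempty level set \(S\) has \(\kappa(S,U\setminus S)\le300\beta(\tau,R)\,c\,\nu(S)/m(U)\), which is the claimed bound. It also has \(m(S)\le\nu(S)\le128\tau R\). We find it by checking all level sets of all the \(u_k\).
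\end{proof}

Applying this lemma repeatedly covers most of \(U\) by small sets.

\begin{lemma}\label{lem:peel}
Given any \(\tau\)-spreading kernel \(K\) on \((U,m)\) and \(R\ge2\), one can find in polynomial time disjoint sets \(S_1,S_2,\ldots\subseteq U\) with \(m(S_l)\le128\tau R\) for each \(l\), such that
\[
\sum_lm(S_l)\ge\frac34m(U)\qquad\text{and}\qquad\sum_l\kappa(S_l,U\setminus S_l)\le O(\beta(\tau,R))\val(K).
\]
\end{lemma}

\begin{proof}
If \(\val(K)=0\), take the connected components of the graph of pairs in \(U\) with positive similarity. On each component \(d\) vanishes, so its mass is at most \(\tau\).

Otherwise let \(\eta\coloneqq\val(K)/\sum_{\{i,j\}\subseteq U}\kappa(i,j)\in(0,1]\), and pass to \((1-\eta)K+\eta I\). This is a \(\tau\)-spreading kernel with positive distances and value \(c\le2\val(K)\). Define \(c_i\) for it as in Lemma~\ref{lem:heat}. While the uncovered set \(U'\) has \(m(U')>m(U)/4\), apply that lemma to the restriction to \(U'\) and remove the resulting set \(S\). If the restriction has value zero, then \(\kappa\) vanishes on \(U'\) and we remove a singleton instead. Restriction does not increase \(c\) or \(c_i\), so each step satisfies
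\[
\kappa(S,U'\setminus S)\le300\,\beta(\tau,R)\Bigl(4c\,\frac{m(S)}{m(U)}+\frac12\sum_{i\in S}c_i\Bigr).
\]
The removed sets are disjoint, so these bounds add up to at most \(1500\beta(\tau,R)c\). A pair that contributes to \(\sum_l\kappa(S_l,U\setminus S_l)\) does so at most twice, and it is cut in one of the steps.
\end{proof}

Running this process until every point is covered would lose a further logarithmic factor. To avoid the loss we use weights that direct the search towards points not yet covered.

\begin{lemma}\label{lem:weighted}
Let \(t\in[n]\) and \(R\ge2\). Let \(\mu\ge0\) be rational weights on \(V\), not all zero, and let \(\phi\) be the least value of \(\partial S/\mu(S)\) over sets with \(|S|\le t\) and \(\mu(S)>0\). One can find in polynomial time a set \(S\) with \(|S|\le384tR\), \(\mu(S)>0\) and \(\partial S\le O(\beta(3t,R))\,\phi\,\mu(S)\).
\end{lemma}

\begin{proof}
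Let \(S^*\) attain \(\phi\). The claim is invariant under scaling \(\mu\). By trying polynomially many powers of two and keeping the best outcome, we may assume \(t\le\mu(S^*)\le2t\). An optimal solution \(X\) of \ref{sdp:set} then has objective value at most \(2t\phi\). Let \(K\) be its kernel from Lemma~\ref{lem:normalize}. For \(y\in(0,1)\) put
\[
U_y\coloneqq\{i\mid p_i>y\},\qquad A_y\coloneqq\partial U_y+\val(K|_{U_y}),\qquad G_y\coloneqq\mu(U_y)-m(U_y)/4,
\]
with \(A_y=0\) if \(U_y\) is empty.

Consider a pair with \(p_i\ge p_j\). Its contribution to \(\int_0^1A_y\,dy\) is \(\kappa(i,j)\) times \((p_i-p_j)+p_jd(i,j)\), where the last term is absent if \(p_j=0\). Each of the two terms is at most \(p_i-X_{ij}\le p_i+p_j-2X_{ij}\). Therefore
\[
\int_0^1A_y\,dy\le4t\phi,\qquad\text{while}\qquad\int_0^1G_y\,dy=\frac34\sum_i\mu(i)p_i-\frac14\sum_ip_i\ge\frac t2.
\]
So the level set that minimizes \(A_y/G_y\) subject to \(G_y>0\) has \(A_y\le8\phi G_y\).

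Apply Lemma~\ref{lem:peel} to \(K|_{U_y}\). The resulting sets satisfy \(|S_l|\le m(S_l)\le384tR\). Since \(\mu\le m\), they also satisfy \(\sum_l\mu(S_l)\ge G_y\). Moreover,
\[
\sum_l\partial S_l\le\partial U_y+\sum_l\kappa(S_l,U_y\setminus S_l)\le O(\beta(3t,R))\,\phi\,G_y.
\]
Return the set of positive weight with the least ratio \(\partial S_l/\mu(S_l)\).
\end{proof}

We pass from single sets to a partition by multiplicative weights and a random ordering, as in \citet{BFK}. This completes the first stage of the rounding.

\begin{lemma}\label{lem:coarse}
For \(t\in[n]\) and \(R\ge2\), one can sample in polynomial time a partition \(\cQ\) of \(V\) with \(\width(\cQ)\le384tR\) and
\[
\E\,\kappa(\cQ)\le O\Bigl(\sqrt{\log2t}+\frac{\log2t}{\sqrt{\log R}}\Bigr)\sigma_t.
\]
\end{lemma}

\begin{proof}
Write \(\beta\coloneqq\beta(3t,R)\), which has the order stated in the lemma, and let \(N\coloneqq\lceil\log_2n\rceil\). We build a list of sets, allowing repetitions. A point that lies in \(k\) of the sets chosen so far has weight \(\mu(i)=2^{-k}\) if \(k<N\), and weight zero otherwise. While \(\mu(V)>0\), append the set \(S\) given by Lemma~\ref{lem:weighted}. Each such set contains a point of positive weight, so there are at most \(nN\) steps. At the end every point lies in at least \(N\) sets.

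The parts of an optimal partition of width at most \(t\) have total boundary \(2\sigma_t\) and total weight \(\mu(V)\). Hence \(\phi\le2\sigma_t/\mu(V)\) in every step, and \(\partial S\le O(\beta)\sigma_t\,\mu(S)/\mu(V)\). A step lowers \(\mu(V)\) by at least \(\mu(S)/2\). So every step but the last lowers \(\log\mu(V)\) by at least \(\mu(S)/(2\mu(V))\). The total \(\mu(V)\) starts at \(n\) and is at least \(1/n\) as long as it is positive. The ratios \(\mu(S)/\mu(V)\) thus sum to at most \(1+4\log n\), and \(\sum_S\partial S\le O(\beta N)\sigma_t\).

Order the list uniformly at random and assign each point to the first set containing it. A pair is separated only if the first set that meets the pair contains just one of its points. At least \(N\) sets meet the pair, so this has probability at most \(1/N\) times the number of sets that cut it. Therefore \(\E\,\kappa(\cQ)\le\sum_S\partial S/N\le O(\beta)\sigma_t\).
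\end{proof}

The second stage splits a part that is too large by a factor of at most \(R\). It is a version of the theorem of \citet{KNS}. We give a direct proof from Lemma~\ref{lem:smoothing}, using Gaussian threshold rounding in the style of \citet{CMM}.

\begin{lemma}\label{lem:fine}
Let \(\eps\in(0,1]\), \(t\in[n]\), \(R\ge2\), and let \(U\subseteq V\) have \(1\le|U|\le tR\). One can sample in polynomial time a partition \(\cP\) of \(U\) with \(\width(\cP)\le(1+\eps)t\) and
\[
\E\,\kappa(\cP)\le O_\eps\bigl(\sqrt{\log(2t)\log R}\bigr)\,\sigma_t(U).
\]
\end{lemma}

\begin{proof}
We may assume \(R\le n\). Let \(K\) be optimal for \ref{sdp:layer}, and put \(\eta\coloneqq\eps/4\). Call a pair \emph{far} if \(d(i,j)>\eta\). For each \(i\), at most \(t/(1-\eta)\le(1+\eps/2)t\) points are not far from \(i\).

Apply Lemma~\ref{lem:smoothing} with \(\pi=0\) and \(\delta=\eta/64\), so that \(\Lambda=O_\eps(\sqrt{\log2t})\). By convexity, \(\norm{g_i-v_i}^2\le2\sum_jM_{ij}d(i,j)\le2\delta\). Hence \(\norm{g_i}\ge1/2\), and \(z_i\coloneqq g_i/\norm{g_i}\) is within distance \(2\sqrt{2\delta}=\sqrt{2\eta}/4\) of \(v_i\). These unit vectors therefore satisfy
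\begin{equation}\label{eq:z}
\norm{z_i-z_j}\le4\Lambda d(i,j)\ \text{ for all pairs},\qquad\norm{z_i-z_j}^2\ge\eta/2\ \text{ for far pairs}.
\end{equation}
After squaring, these conditions are linear in the Gram matrix. So the algorithm can find unit vectors satisfying \eqref{eq:z} by solving an SDP.

Fix a threshold \(a\ge1\). In one \emph{round}, draw independent standard Gaussian vectors \(\xi_1,\xi_2,\dots\) and label each \(i\in U\) by the first \(r\) with \(\sprod{\xi_r}{z_i}\ge a\). For a single Gaussian vector \(\xi\), the event \(C_i\coloneqq\{\sprod\xi{z_i}\ge a\}\) has probability \(\alpha\ge e^{-a^2/2}/(6a)\).

Let \(z_i\) and \(z_j\) have distance \(\Delta\) and angle \(\omega\le\pi\Delta/2\). The projection of \(\xi\) to a plane containing them has length at least \(a\) with probability \(e^{-a^2/2}\). Given its length, \(C_i\) and \(C_j\) are two arcs of directions that differ by a rotation through \(\omega\). Thus \(\Pr[C_i\triangle C_j]\le e^{-a^2/2}\omega/\pi\), and
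\[
\Pr[\text{\(i,j\) get different labels}]\le\Pr[C_i\triangle C_j]/\alpha\le3a\Delta\le12a\Lambda d(i,j).
\]
On \(C_i\cap C_j\) we have \(\sprod\xi{z_i+z_j}\ge2a\), and \(\norm{z_i+z_j}^2=4-\Delta^2\). The Gaussian tail bound gives \(\Pr[C_i\cap C_j]\le e^{-a^2/2-a^2\Delta^2/8}\). So a far pair gets equal labels with probability at most \(6a\,e^{-a^2\eta/16}\). Choose \(a=O_\eps(\sqrt{\log R})\) so that this is at most \(\eps/(4R)\). By Markov's inequality, with probability at least \(1/2\) no more than \(\eps t/2\) points far from \(i\) share its label. In that case the label class of \(i\) is \emph{small}, meaning that it has at most \((1+\eps)t\) points.

Run independent rounds, each on all of \(U\). Assign a point to its class in the first round in which that class is small. The resulting parts are subsets of small classes. A pair is separated only if it gets different labels in a round before which neither point was assigned. Both points are unassigned before round \(r\) with probability at most \(2^{1-r}\). Hence the pair is separated with probability at most \(24a\Lambda d(i,j)\). Summing over pairs and using \(\val(K)\le\sigma_t(U)\) proves the bound. The expected running time is polynomial because \(1/\alpha=R^{O_\eps(1)}\).
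\end{proof}

Combining the two stages gives the rounding theorem for one layer.

\begin{theorem}\label{thm:layer}
Fix \(\eps\in(0,1]\). For every \(t\in[n]\), one can sample in polynomial time partitions \(\cP\) and \(\cP'\) of \(V\) such that
\begin{align*}
\width(\cP)&\le(1+\eps)t,&\E\,\kappa(\cP)&\le O_\eps\bigl((\log2t)^{3/4}\bigr)\,\sigma_t,\\
\width(\cP')&\le t^{1+\eps},&\E\,\kappa(\cP')&\le O_\eps\bigl((\log2t)^{1/2}\bigr)\,\sigma_t.
\end{align*}
\end{theorem}

\begin{proof}
Let \(R\coloneqq\exp(\sqrt{\log2t})\ge2\). Lemma~\ref{lem:coarse} gives a partition \(\cQ\) of expected weight \(O((\log2t)^{3/4})\sigma_t\). Refine each \(U\in\cQ\) by Lemma~\ref{lem:fine}, with \(384R\) in place of \(R\). This adds expected weight \(O_\eps((\log2t)^{3/4})\sum_{U\in\cQ}\sigma_t(U)\), and \eqref{eq:superadditive} gives the bound for \(\cP\).

If \(t^{\eps/2}\ge384\), we obtain \(\cP'\) from Lemma~\ref{lem:coarse} with \(R=t^{\eps/2}\). Otherwise \(t=O_\eps(1)\). For \(t=1\) take the singletons. For \(t\ge2\) use the first construction with \(\eps/2\), noting that \(1+\eps/2\le2^\eps\le t^\eps\).
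\end{proof}

In \(k\)-balanced partitioning one seeks the lightest partition into \(k\) parts of size \(n/k\). For this problem the theorem improves on \(O(\sqrt{\log n\log k})\) whenever \(\log k\) grows faster than \(\sqrt{\log n}\).

\begin{corollary}\label{cor:balanced}
For every \(k\) dividing \(n\), one can sample in polynomial time a partition into at most \(k\) parts of size at most \(2n/k\) whose expected weight is \(O(\log^{3/4}(2n/k))\) times that of an optimal \(k\)-balanced partition.
\end{corollary}

\begin{proof}
Take \(\cP\) from Theorem~\ref{thm:layer} with \(t=n/k\) and \(\eps=1\). Merge two parts of size at most \(n/k\) for as long as possible. This does not increase the weight. At the end all parts but at most one are larger than \(n/k\), so there are at most \(k\) parts.
\end{proof}

When the width may not grow at all, a logarithmic factor is known \citep[see][]{Lee}. We record how its weighted form follows from the decomposition trees of \citet{Rac}.

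\begin{lemma}\label{lem:exact}
For every \(t\in[n]\), one can find in polynomial time a partition of \(V\) of width at most \(t\) and weight \(O(\log n)\sigma_t\).
\end{lemma}

\begin{proof}
We treat each component of the graph of positive similarities separately, so assume that this graph is connected. A \emph{decomposition tree} has leaf set \(V\). Its nodes are mapped to \(V\), each leaf to itself, and each of its edges is mapped to a path in the graph between the images of its ends. The capacity of a tree edge is \(\partial S\), where \(S\) is the set of leaves on one side of it. The load of a graph edge is the total capacity of the tree edges whose paths use it. \citet{Rac} computes in polynomial time a distribution on polynomially many such trees under which every edge \(\{i,j\}\) has expected load \(O(\log n)\kappa(i,j)\).

In each tree, find an edge set of least capacity whose removal leaves at most \(t\) points of \(V\) in each component. This is a dynamic program over subtrees that records the number of points in the component of the root. The induced partition of \(V\) has weight at most the capacity removed. Return the best of these partitions.

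For the bound, fix a partition attaining \(\sigma_t\) and remove the tree edges whose ends are mapped to different parts. This choice is feasible. The path of each removed edge uses a separated pair, so the expected capacity removed is \(O(\log n)\sigma_t\).
\end{proof}

\begin{algorithm}[!htb]
\DontPrintSemicolon
\KwIn{Points \(V\), similarities \(\kappa\), parameter \(\eps\in(0,1]\)}
\KwOut{A hierarchical clustering \(T\) of \(V\)}
Compute the recursive Sparsest Cut tree \(T_0\) of \citet{CC}\;
\(\cL\gets\) the list of all layers of \(T_0\)\;
\For{\(t\in[n]\)}{
Add to \(\cL\) the partitions from \(\lceil\log_2(2n^2)\rceil\) independent runs of Theorem~\ref{thm:layer}\;
Add to \(\cL\) the partition from Lemma~\ref{lem:exact}\;
}
\Return{the tree that Lemma~\ref{lem:merge} builds from \(\cL\)}\;
\caption{A hierarchy that is approximately optimal in every layer}\label{algo:main}
\end{algorithm}

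Algorithm~\ref{algo:main} assembles these partitions into one tree, and our main theorem describes its output.

\begin{theorem}\label{thm:main}
Fix \(\eps\in(0,1]\). Algorithm~\ref{algo:main} runs in polynomial time. With probability at least \(1-1/n\), its output \(T\) satisfies, for all \(t\in[n]\) simultaneously,
\begin{align}
W_T((1+\eps)t)&\le O_\eps\bigl((\log2t)^{3/4}\bigr)\,\sigma_t,\label{eq:main1}\\
W_T(t^{1+\eps})&\le O_\eps\bigl((\log2t)^{1/2}\bigr)\,\sigma_t,\label{eq:main2}\\
W_T(t)&\le\min\{O(\log n)\,\sigma_t,\ 4W_{T_0}(t)\}.\label{eq:main3}
\end{align}
\end{theorem}

\begin{proof}
By Markov's inequality, each partition from Theorem~\ref{thm:layer} is within twice its expected weight with probability at least \(1/2\). For a given \(t\) and a given one of the two kinds of partition, all runs therefore fail with probability at most \(1/(2n^2)\). By a union bound, with probability at least \(1-1/n\) the list contains a good partition of both kinds for every \(t\). Since \(W_T\) is nonincreasing, all three inequalities now follow from Lemma~\ref{lem:merge}. The algorithm makes \(O(n\log n)\) calls to polynomial time procedures.
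\end{proof}

\section{Generalized Cost Function}\label{sec:general}
We now return to cost function~\eqref{eq:cost}. The next lemma converts a comparison of layers into a comparison of costs, for all \(f\) at once.

\begin{lemma}\label{lem:transfer}
Let \(b:[n]\to[1,\infty)\) be nondecreasing and let \(\alpha\ge1\). Suppose two trees satisfy \(W_T(b(t))\le\alpha W_{T'}(t)\) for every \(t\in[n]\). Then for every \(f\),
\[
\cost_f(T)\le\alpha\sum_{\{i,j\}}\kappa(i,j)\,f\bigl(b(n_{T'}(i,j))\bigr).
\]
\end{lemma}

\begin{proof}
For \(y\ge0\), let \(F(y)\) be the total similarity of the pairs with \(f(n_T(i,j))>y\). Let \(G(y)\) be that of the pairs with \(f(b(n_{T'}(i,j)))>y\). It suffices to show \(F(y)\le\alpha G(y)\) and to integrate over \(y\). If \(f(b(1))>y\), then every pair counts towards \(G(y)\). Otherwise let \(t\in[n]\) be largest with \(f(b(t))\le y\). Then \(F(y)\le W_T(b(t))\le\alpha W_{T'}(t)=\alpha G(y)\).
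\end{proof}

The approximation factor thus depends on how much \(f\) grows when its argument is doubled or squared. With \(x\) ranging over \(\{2,\dots,n\}\), put
\[
D_f\coloneqq\max_x\frac{f(2x)}{f(x)},\qquad D'_f\coloneqq\max_x\frac{f(x^2)}{f(x)}.
\]

\begin{theorem}\label{thm:f-main}
Let \(T\) be the output of Algorithm~\ref{algo:main} with \(\eps=1\). With probability at least \(1-1/n\), the following holds simultaneously for all strictly increasing \(f\) with \(f(0)=0\):
\[
\cost_f(T)\le O\Bigl(\min\bigl\{D_f\log^{3/4}n,\ \ D'_f\sqrt{\log n},\ \ \log n\bigr\}\Bigr)\min_{T'}\cost_f(T').
\]
The hidden constant is absolute. In addition, \(\cost_f(T)\le4\cost_f(T_0)\).
\end{theorem}

\begin{proof}
Assume the event of Theorem~\ref{thm:main}, which does not depend on \(f\). Let \(T'\) be optimal for \(f\). By \eqref{eq:lower} we may replace \(\sigma_t\) by \(W_{T'}(t)\) in \eqref{eq:main1}--\eqref{eq:main3}. Apply Lemma~\ref{lem:transfer} with \(b(t)=2t\), \(b(t)=t^2\) and \(b(t)=t\) respectively. Since \(2\le n_{T'}(i,j)\le n\), this gives the three factors. The last claim is Lemma~\ref{lem:transfer} with \(T'=T_0\), \(b(t)=t\) and \(\alpha=4\).
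\end{proof}

The remaining entries of the table in the introduction are special cases.

\begin{corollary}
A randomized polynomial time algorithm, given only \(V\) and \(\kappa\), returns a tree that with high probability is at the same time an \(O(\log^{3/4}n)\)-approximation for every concave \(f\), and an \(O(\sqrt{\log n})\)-approximation for \(f(x)=\log^p(1+x)\) and for \(f(x)=x^p\), for each fixed \(p>0\).
\end{corollary}

\begin{proof}
A concave \(f\) with \(f(0)=0\) has \(D_f\le2\). For \(f(x)=\log^p(1+x)\), the inequality \(1+x^2\le(1+x)^2\) gives \(D'_f\le2^p\). For \(f(x)=x^p\) we have \(c_f=O(1)\), so \(T_0\) is an \(O(\sqrt{\log n})\)-approximation by \citet[Theorem~2.6]{CC}.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have shown that one hierarchy can be within a factor \(O(\log^{3/4}n)\) of the best flat clustering at every size, up to a factor \(1+\eps\) in that size. The exponent \(3/4\) comes from balancing Lemmas~\ref{lem:coarse} and~\ref{lem:fine}, and we have no evidence that it is optimal. Each lemma reaches the exponent \(1/2\) at one end of the range of \(R\). It is open whether \(O(\sqrt{\log n})\) is possible for all concave \(f\). A natural test case is a function growing like \(\exp(\sqrt{\log x})\), for which enlarging clusters by our factor \(R\) changes \(f\) by a constant factor.

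For \(f(x)=x\), going below \(O(\sqrt{\log n})\) remains open. A preprint of \citet{OAIb} gives an integrality gap of \(\Omega(\sqrt{\log n}/(\log\log n)^3)\) for the standard SDP for uniform Sparsest Cut. This suggests that a smaller exponent would need a stronger relaxation.

\appendix
\section{Hardness of approximating the linear cost}\label{sec:hardness}
For context, we note that the hardness result of \citet{RP} no longer needs the Small Set Expansion hypothesis. All the work lies in the following result, which builds on \citet{OAIa}. Nothing in the main text depends on it.

\begin{theorem}[{\citealp[Lemmas~3 and~4]{Bon}}]\label{thm:bonnet}
For each fixed integer \(h\ge1\), a polynomial time reduction maps a 3-CNF formula to a loopless multigraph on \(n\ge2\) vertices with the following properties. If the formula is satisfiable, there is a binary tree with the vertices as leaves in which the splits along each root-to-leaf path cut at most \(40002\,n^2\) edges in total. If it is unsatisfiable, then \(\partial S\ge h|S|(n-|S|)\) for every vertex set \(S\).
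\end{theorem}

\begin{corollary}
For \(f(x)=x\), it is NP-hard to approximate cost function~\eqref{eq:cost} within any constant factor.
\end{corollary}

\begin{proof}
Let \(\kappa\) be the edge multiplicities in Theorem~\ref{thm:bonnet}. An edge cut at a node pays once for each leaf below that node. So in the satisfiable case some tree has cost at most \(40002\,n^3\). In the unsatisfiable case \(\sigma_t\ge hn(n-t)/2\). By \eqref{eq:lower}, every tree \(T\) then has cost at least \(\sum_{t=1}^{n-1}W_T(t)\ge hn^2(n-1)/4\ge hn^3/8\). The constant \(h\) is arbitrary.
\end{proof}

\end{document}
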